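\documentclass[11pt]{article}

\usepackage{times,amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\Vol}{\operatorname{Vol}}
\def\RR{\mathbb R}
\def\ZZ{\mathbb Z}
\def\bzero{\mathbf 0}
\def\eps{\varepsilon}

\title{Lower Bounds on the Maximum Number of Vertices of Polyhedra with Bounded Integer Constraint Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A volume argument of Elbassioni, Lotker and Seidel limits a polyhedron $\{x\in\RR^d:Ax\le b\}$ with $A\in\{-K,\ldots,K\}^{m\times d}$ to $(2K)^d d!$ vertices. For all integers $d\ge2$ and $K\ge1$ we construct such a polyhedron with at least a quarter of this number, when $m$ and $b$ are unrestricted. We do the same for their bound $K^d$ for non-negative integer matrices with row sums at most $K$. The constant $1/4$ cannot be raised to $0.278$.
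\end{abstract}

\section{Introduction}

Let $Q\subseteq\RR^d$ be a convex body containing the origin. Write $V(Q)$ for the largest number of vertices of a polyhedron $P(A,b)=\{x\in\RR^d:Ax\le b\}$, where the rows of $A$ are integer vectors in $Q$ and $b$ is real. Elbassioni, Lotker and Seidel \cite{ELS1} proved that $V([0,1]^d)=d!$, and remarked that entries in $\{-K,\ldots,K\}$ allow at most $(2K+1)^dd!$ vertices. Their argument, as developed in \cite{ELS2}, gives
\begin{equation}\label{e-vol}
V(Q)\le d!\,\Vol(Q).
\end{equation}
We determine, up to a factor of $4$, how far this can be improved for larger entries.

\begin{theorem}\label{t-main}
Let $d\ge2$ and $K\ge1$ be integers. The maximum number of vertices of $P(A,b)\subseteq\RR^d$, over all real $b$ and all integer matrices $A$ of the following kinds, lies between $M/4$ and $M$:
\begin{itemize}
\item[(i)] entries in $\{-K,\ldots,K\}$, with $M=(2K)^d\,d!$;
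\item[(ii)] entries in $\{0,\ldots,K\}$, with $M=K^d\,d!$;
\item[(iii)] non-negative entries and row sums at most $K$, with $M=K^d$.
\end{itemize}
\end{theorem}

For large dilates the shape of $Q$ does not matter.

\begin{theorem}\label{t-body}
Let $d\ge2$, and let $Q\subseteq\RR^d$ be a fixed convex body with $\bzero$ in its interior. Then
$$\liminf_{\lambda\to\infty}\frac{V(\lambda Q)}{d!\,\Vol(\lambda Q)}\ge\frac14.$$
\end{theorem}

The upper bounds in Theorem \ref{t-main} are instances of \eqref{e-vol}; the lower bounds are our contribution. In neither theorem can $1/4$ be replaced by a constant above $1/(3\zeta(3))=0.2773\ldots$. Indeed, a polyhedron in $\RR^3$ whose rows have $m$ different directions has at most $2m$ vertices, and $\lambda Q$ contains $(1/\zeta(3)+o(1))\Vol(\lambda Q)$ primitive vectors.

We know of no earlier lower bound that stays within a constant factor of $M$ for all $d$ and $K$. The obvious construction triangulates the facets of the cube or simplex that miss the origin. Every vertex then has a determinant divisible by $K$, and one gets only $M/K$ vertices. Shorter rows allow smaller determinants, but shortening all $d$ rows of a vertex by a fixed proportion wastes an exponential factor in volume. So the rows at a typical vertex must have bounded determinant and yet lie, on average, within relative distance $O(1/d)$ of the boundary of $Q$.

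Volume arguments also bound the number of facets of $0/1$-polytopes \cite{FKR}, a bound that Castillo and Ferroni \cite{CF} matched up to a factor $e^{O(\log^2d)}$. For recent vertex bounds of this type for sparse matrices and bounded subdeterminants, see \cite{KGM}. Our only operation is to add the sum of two rows. It is classical, both as the mediant step in Farey nets (see \cite{G}, and \cite{KS} for a related tessellation) and as the truncation of a face of codimension two \cite{BV}. What we add is an order for these operations and a count of the resulting vertices whose loss does not grow with $d$.

Section \ref{s2} describes the operation and estimates its effect in dimensions two and three. Sections \ref{s3} and \ref{s4} prove the two theorems.

\section{Preliminaries}\label{s2}

We recall why \eqref{e-vol} holds. At each vertex choose $d$ independent tight rows. Together with $\bzero$ they span a simplex in $Q$ of volume at least $1/d!$. These simplices lie in different normal cones, so their interiors are disjoint.

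Call a pointed full-dimensional polyhedron, given by an irredundant system, {\it smooth} if exactly $d$ rows are tight at each vertex and they form a basis of $\ZZ^d$. These sets of $d$ rows are its {\it bases}. If two rows $u,v$ lie in a common basis, then to {\it cut} the pair $\{u,v\}$ is to add the inequality $(u+v)^Tx\le b_u+b_v-\delta$ for a sufficiently small $\delta>0$.

\begin{observation}\label{o-cut}
Cutting $\{u,v\}$ preserves smoothness. It replaces every basis containing $u$ and $v$ by two bases, one with $u+v$ in place of $u$ and one with $u+v$ in place of $v$. The other bases are unchanged.
\end{observation}

Indeed, the cut removes exactly the vertices of the face on which $u$ and $v$ are tight. Two edges leave this face at each such vertex, and each of them receives one new vertex.

Now take a cone generated by two or three vectors of a lattice basis. Give them {\it weights} in $(0,1]$ and extend the weight linearly. Subdivide the cone as in Observation \ref{o-cut}, using only pairs of total weight at most $1$, until no such pair is left.

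\begin{observation}\label{o-prim}
The generators of the resulting cones are exactly the primitive vectors of weight at most $1$ in the original cone.
\end{observation}

To see this, write such a vector as a non-negative integer combination of the generators of a final cone. Two different generators would already weigh more than $1$.

Hence the number of final cones depends only on the initial weights. We denote it by $N(s,w)$ or $N(s,w,w')$. In dimension two it is one less than the number of generators. In dimension three it is $2I+J-2$ by Euler's formula, where $I$ generators are interior and $J$ are on the boundary.

Write $t_+=\max\{t,0\}$. For $0<s\le1$ and integers $a\ge1$ put $r_a=(1-as)_+$, and let
$$
f(s)=r_1+\frac12\sum_{a\ge2}r_a,\qquad g(s)=\frac27+r_1^2+\frac34\sum_{a\ge2}r_a^2 .
$$

\begin{lemma}\label{l-count}
There is an absolute constant $\eps_0>0$ with the following property. Let $0<s\le1$, and suppose that either
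\begin{itemize}
\item[(U)] $w=w'=1/K$, $s$ is a multiple of $1/K$, and $\eps=0$; or
\item[(S)] $0<w,w'\le\eps\le\eps_0$.
\end{itemize}
Then $wN(s,w)\ge f(s)-\eps/s$ and $ww'N(s,w,w')\ge g(s)-4\eps/s$.
\end{lemma}

\begin{proof}
Throughout, $p$ ranges over the primes. Put $\alpha_a=1-\sum_{p\mid a}p^{-1}$ and $\beta_a=1-\sum_{p\mid a}p^{-2}$. For all $k\ge1$,
$$
\sum_{a\le k}\alpha_a=k-\sum_p\frac{\lfloor k/p\rfloor}{p}\ge\frac{k+1}2,\qquad
\sum_{a\le k}\beta_a=k-\sum_p\frac{\lfloor k/p\rfloor}{p^2}\ge\frac{3k+1}4 .
$$
The first inequality follows from $\sum_pp^{-2}<0.4523$ when $k\ge11$, and the second from $\sum_pp^{-3}<0.175$ when $k\ge4$. The smaller values of $k$ are checked directly. Since $r_a$ is non-increasing, partial summation gives
\begin{equation}\label{e-abel}
\sum_a\alpha_ar_a\ge f(s),\qquad \sum_a\beta_ar_a^2\ge g(s)-\frac27 .
\end{equation}

Fix $1\le a\le1/s$. At least $(r_a-\eps)/w$ positive integers $b$ satisfy $bw\le r_a$, and at most $r_a/(pw)$ of them are multiples of $p$. So at least $(\alpha_ar_a-\eps)/w$ of them are coprime to $a$. Summing over $a$ proves the first claim.

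Next we show that
\begin{equation}\label{e-27}
ww'N(w,w')\ge2/7 .
\end{equation}
In case (U) we have $N(w,w')=\sum_{k\le K}\varphi(k)$, which exceeds half the number of coprime pairs in $\{1,\ldots,K\}^2$. The number of pairs with common factor $2$ or $3$ is $\lfloor K/2\rfloor^2+\lfloor K/3\rfloor^2-\lfloor K/6\rfloor^2$. This is at most $K^2/3$, as one sees by writing $K=6t+r$ with $0\le r\le5$ and comparing coefficients in $t$. Since $\sum_{p\ge5}p^{-2}<0.092$ and $\frac12(\frac23-0.092)>\frac27$, we obtain \eqref{e-27}.

In case (S), let $T(r)$ count the pairs of positive integers $b,c$ with $bw+cw'\le r$. Comparing areas gives
\begin{equation}\label{e-area}
(r-2\eps)_+^2\le2ww'\,T(r)\le r^2 .
\end{equation}
By M\"obius inversion and dominated convergence, $ww'N(w,w')\to3/\pi^2>2/7$ as $w,w'\to0$. This gives \eqref{e-27} for a suitable $\eps_0$.

Finally, consider $2I+J-2$. The generators $(0,b,c)$ and $(1,0,0)$, together with the term $-2$, contribute $N(w,w')$. For each $1\le a\le1/s$ it remains to count the non-negative pairs $(b,c)\ne(0,0)$ with $bw+cw'\le r_a$ and $\gcd(a,b,c)=1$. A pair counts twice if $b,c>0$.

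In case (U), put $R=Kr_a$. Without the gcd condition the count is $R^2+R$, and the pairs divisible by $p$ account for at most $R^2/p^2+R/p$. So the count is at least $\beta_aK^2r_a^2+\alpha_aKr_a$, and the terms $\alpha_aKr_a$ have a non-negative sum by \eqref{e-abel}. In case (S), we keep only the pairs with $b,c>0$, and \eqref{e-area} bounds the count from below by $(\beta_ar_a^2-4\eps)/(ww')$. In both cases the second claim follows from \eqref{e-abel} and \eqref{e-27}.
\end{proof}

The constant in our theorems comes from the following inequality.

\begin{lemma}\label{l-ineq}
If $0<s\le1$ and $0\le x\le\min\{s,1-s\}$, then
$$s(1-x)\bigl(x^2+xf(s)+g(s)\bigr)\ge\frac14 .$$
If $s\le1/2$, then also $sf(s)\ge1/4$ and $sg(s)\ge1/4$.
\end{lemma}

\begin{proof}
Let first $s\le1/2$. The trapezoid rule overestimates the integral of a convex function, so
$$\sum_{a\ge1}r_a^k\ge\frac{(1-s)^k}2+\frac{(1-s)^{k+1}}{(k+1)s}\qquad(k=1,2).$$
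For $k=1$ this gives $4sf(s)\ge1+s(1-2s)\ge1$. For $k=2$, after lowering $2/7$ to $1/4$, it gives $4sg(s)\ge1+\frac12s(1-s)(1-3s)$. Keeping only the terms $a\le2$ of $g$ gives instead $4sg(s)\ge1+(4s-1)(1-2s)^2$. One of these two bounds is at least $1$, so $4sg(s)\ge1$.

It therefore suffices to prove $4sx^2+x(1+s(1-2s))+1\ge1/(1-x)$, which follows from
$$4sx+s(1-2s)\ge\frac{x}{1-x}\qquad(0\le x\le s).$$
Here the left side is affine in $x$ and the right side is convex. The inequality is clear at $x=0$, and at $x=s$ it reduces to $(1+2s)(1-s)\ge1$.

Now let $s\ge1/2$ and $y=1-s$, so that $0\le x\le y\le1/2$. The expression to be bounded is
$$F=(1-x)(1-y)\left(x^2+xy+y^2+\tfrac27\right).$$
For fixed $x+y$ it is a concave function of $xy$. So its minimum over the triangle is attained on one of the three sides, where
\begin{align*}
x=0:&\quad 28F-7=(1-2y)(1-4y)^2+2y(1-2y)+4y^3,\\
x=y:&\quad 28F-7=(1-8y+10y^2)^2+8y^2(1-2y)(1+y),\\
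y=\tfrac12:&\quad 28F-7=7x^2(1-2x)+\tfrac12(1-x).
\end{align*}
All three are non-negative.
\end{proof}

\section{Proof of Theorem \ref{t-main}}\label{s3}

Start with a smooth polyhedron $P\subseteq\RR^d$, $d\ge2$, and a positive weight $w(a)$ for each of its rows. We treat two cases together. In the {\it uniform} case all weights equal $1/K$ for an integer $K\ge2$, and we put $\eps=0$. In the {\it small} case, needed only in Section \ref{s4}, all weights are at most $\eps\le\min\{\eps_0,1/20\}$.

\paragraph{The construction.}
Number the rows of $P$ in order of non-decreasing weight, and call the number of a row its {\it level}. The sum $u+v$ of two rows in a common basis has weight $w(u)+w(v)$, and its level is the larger of their levels. We also call this the level of the pair $\{u,v\}$. The pair is {\it admissible} if $w(u)+w(v)\le1$. One vector is {\it heavier} than another if it has larger weight, or equal weight and is lexicographically larger. We apply the following rule as long as possible.
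\begin{quote}
Among the admissible pairs of lowest level, cut one whose sum is heaviest.
\end{quote}
Every row produced is a non-negative integer combination of some basis $B$ of $P$ and has weight at most $1$. So it lies in the simplex
$$S_B=\conv\bigl(\{\bzero\}\cup\{a/w(a):a\in B\}\bigr).$$
Each cut adds a new integer vector, so the process ends with a smooth polyhedron $P'$.

Define the {\it mass} of a set $C$ of rows as $\mu(C)=\prod_{a\in C}1/w(a)$. Thus $\mu(B)=d!\,\Vol(S_B)$. When a basis is split in two, the total mass is preserved, since
$$\frac1{st}=\frac1{s(s+t)}+\frac1{t(s+t)}.$$

Fix a basis $B=\{e_1,\ldots,e_d\}$ of $P$, listed by level, with weights $w_1\le\cdots\le w_d$. We compare $\mu(B)$ with the number $D(B)$ of bases of $P'$ descended from $B$. If $d=2$ or $d=3$, then Lemmas \ref{l-count} and \ref{l-ineq} with $s=w_1$ give
\begin{equation}\label{e-low}
D(B)\ge\left(\tfrac14-4\eps\right)\mu(B).
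\end{equation}
So assume that $d\ge4$.

\paragraph{Stages and families.}
Every pair created by a cut contains the new row, so the levels of successive cuts never decrease. Let {\it stage} $i$ consist of the cuts at the level of $e_i$. After stage $i$, each descendant of $B$ consists of $e_{i+1},\ldots,e_d$ and of $i$ rows in $\cone\{e_1,\ldots,e_i\}$. We call this set of $i$ rows an {\it $i$-cell}. Any two of its rows have total weight above $1$. The masses of all $i$-cells add up to $1/(w_1\cdots w_i)$.

A row $a$ of an $i$-cell is {\it full} if $w(a)+w_i>1$. A full row never lies in an admissible pair again, because every row of higher level than $e_i$ has weight at least $w_i$. It has weight at least $1-\eps$; in the uniform case this is because all weights are multiples of $1/K$.

We now group the $i$-cells with $i\ge2$ into {\it families}. Each family starts from a {\it root}. This is a $j$-cell consisting of $j-2$ full rows and two further rows $u,v$, named so that $v$ is the heavier. We write
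$$s=w(u),\qquad q=w(v),\qquad x=1-q.$$
Since $s\le q$ and $s+q>1$, we have $q>1/2$ and $0\le x\le\min\{s,1-s\}$. Every $(j+n)$-cell of the family will consist of the same $j-2$ full rows, the row $u$, and $n+1$ rows of the form
$$v+y_1e_{j+1}+\cdots+y_ne_{j+n},\qquad y\in\ZZ^n_{\ge0},$$
which we call {\it $v$-rows}.

All $2$-cells are roots. Suppose that $C$ is an $i$-cell of some family, $i=j+n<d$, with $v$-rows $v_0,\ldots,v_n$. Put $e=e_{i+1}$ and $t_k=\lfloor(1-w(v_k))/w_{i+1}\rfloor$. We follow $C\cup\{e\}$ through stage $i+1$.

Every $v$-row has weight at least $q$, so it forms no admissible pair with $u$ or with another $v$-row. Hence the only candidates are $\{u,e\}$ and the pairs $\{v',e\}$ with $v'$ a $v$-row, and the rule prefers the latter. Cutting $\{v',e\}$ has two outcomes. In one, $v'+e$ replaces $e$, and no admissible pair remains in this stage. In the other, $v'+e$ replaces $v'$, and the same situation recurs. This goes on until each $v_k$ has become the full row $v_k+t_ke$. From then on, only pairs in $\cone\{u,e\}$ are cut. Thus $C$ gives rise to
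\begin{itemize}
\item[(a)] $t_0+\cdots+t_n$ cells in which a $v$-row has replaced $e$, which we put in the family of $C$;
\item[(b)] $N(s,w_{i+1})$ cells made of full rows and two rows in $\cone\{u,e\}$, each of which we declare to be a new root.
\end{itemize}
This assigns every cell to exactly one family.

\begin{lemma}\label{l-family}
Let $C_0$ be a root that is a $j$-cell, with $x$ as above, and let $0\le n\le d-j$. Then the number $c_n$ of $(j+n)$-cells in its family and their total mass $\mu_n$ satisfy
$$c_n\ge\frac{(x-\eps)_+^n}{w_{j+1}\cdots w_{j+n}},\qquad
\mu_n\le\mu(C_0)\,\frac{x^n}{w_{j+1}\cdots w_{j+n}},$$
where $0^0=1$.
\end{lemma}

\begin{proof}
The case $n=0$ is trivial. For a $(j+n)$-cell $C$ of the family, let $\Delta(C)\subseteq\RR^n$ be the convex hull of the coefficient vectors $y$ of its $v$-rows. Put $\ell(y)=\sum_kw_{j+k}y_k$ and $T_n(r)=\{y\in\RR^n_{\ge0}:\ell(y)\le r\}$. We claim that the $\Delta(C)$ are simplices of volume $1/n!$ with disjoint interiors, and that their union contains $T_n(x-\eps)$ and is contained in $T_n(x)$.

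This holds for $n=0$. For the inductive step, start from $\Delta(C)\times\{0\}$. Each cut $\{v',e\}$ lifts one vertex of the current $n$-simplex by one unit in the new coordinate. The region swept out is the simplex of the corresponding cell of type (a), and its volume is $1/(n+1)!$. These simplices therefore tile
$$\{(y,t):y\in\Delta(C),\ 0\le t\le\tau(y)\},$$
where $\tau$ is the affine function with the values $t_k$ at the vertices of $\Delta(C)$. The inequalities
$$x-\eps-\ell(y)\le w_{j+n+1}\,\tau(y)\le x-\ell(y)$$
hold at the vertices, since there is no rounding in the uniform case and the rounding loses at most $\eps$ in the small case. So they hold on all of $\Delta(C)$. This proves the claim, and the bound on $c_n$ follows by comparing volumes.

For the mass, use $v,e_{j+1},\ldots,e_{j+n}$ as coordinate vectors. The $v$-rows of $C$ have determinant $\pm1$. So their mass is $(n+1)!$ times the volume of the part of their cone that has weight at most $1$. By the claim, these cones have disjoint interiors. They all lie in the cone generated by $v$, of weight $q$, and the $n$ vectors $v+(x/w_{j+k})e_{j+k}$, of weight $1$. Hence the masses of these sets of $v$-rows add up to at most $x^n/(q\,w_{j+1}\cdots w_{j+n})$. The remaining rows of each cell have mass $q\,\mu(C_0)$.
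\end{proof}

\paragraph{The last two stages.}
Fix a family whose root $C_0$ is a $j$-cell with $j\le d-2$. Put
$$n=d-2-j,\qquad W=w_{j+1}\cdots w_d,\qquad z=(x-\eps)_+ .$$
Consider the bases $C\cup\{e_{d-1},e_d\}$, where $C$ runs over the $(d-2)$-cells of the family. Let $\mu^*$ be their total mass, and let $D^*$ be the number of bases of $P'$ descended from them. Summed over all families, $\mu^*$ gives $\mu(B)$ and $D^*$ gives $D(B)$. By Lemma \ref{l-family},
\begin{equation}\label{e-mass}
\mu^*\le\frac{\mu(C_0)\,x^n}{W}\le\frac{x^n}{(1-\eps)^d\,sqW}.
\end{equation}

A descendant either stays in the family to the end, or leaves it in stage $d$, or leaves it in stage $d-1$. In the last case all $v$-rows have become full, and the remaining cuts subdivide $\cone\{u,e_{d-1},e_d\}$ until no admissible pair is left. Therefore
$$D^*=c_{n+2}+c_{n+1}\,N(s,w_d)+c_n\,N(s,w_{d-1},w_d).$$
Apply Lemmas \ref{l-family} and \ref{l-count}, and then Lemma \ref{l-ineq} with $z$ in place of $x$. This gives
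\begin{equation}\label{e-number}
D^*\ge\frac{z^n}{W}\left(z^2+zf(s)+g(s)-\frac{5\eps}s\right)
\ge\left(\frac14-5\eps\right)\frac{z^n}{s(1-z)W}.
\end{equation}

In the uniform case $\eps=0$, $z=x$ and $1-z=q$. So \eqref{e-mass} and \eqref{e-number} give $D^*\ge\mu^*/4$ for every family. Together with \eqref{e-low}, this shows that $D(B)\ge\mu(B)/4=K^d/4$ for all $d\ge2$. Summing over $B$, we have proved the following statement, which is trivial for $K=1$.

\begin{lemma}\label{l-amplify}
Let $d\ge2$ and $K\ge1$ be integers, and let $Q\subseteq\RR^d$ be a convex body containing $\bzero$. If a smooth polyhedron with $\nu$ vertices has all its rows in $Q$, then some smooth polyhedron with at least $K^d\nu/4$ vertices has all its rows in $KQ$.
\end{lemma}

It remains to choose the initial polyhedra. For (iii), take $\{x\in\RR^d:x\le\bzero\}$, which has one vertex. For (ii), take the example of \cite{ELS1}, given by
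$$\sum_{i\in S}x_i\le d+(d-1)+\cdots+(d-|S|+1)\qquad(\emptyset\ne S\subseteq[d]).$$
Its vertices are the $d!$ permutations of $(1,\ldots,d)$. The tight sets at a vertex form a maximal chain, so the polyhedron is smooth. For (i), take the same inequalities with all choices of signs on the left. The vertices are now the $2^dd!$ signed permutations, and each basis is a maximal chain up to the signs of the coordinates. Lemma \ref{l-amplify} yields the three lower bounds, and Theorem \ref{t-main} follows.

\section{Proof of Theorem \ref{t-body}}\label{s4}

We first show that, in the small case and for fixed $d$,
\begin{equation}\label{e-small}
D(B)\ge\left(\tfrac14-o(1)\right)\mu(B)\qquad\mbox{as }\eps\to0 .
\end{equation}
For $d\le3$ this is \eqref{e-low}. For $d\ge4$, discard the families with $n\ge1$ and $x<\sqrt\eps$. By \eqref{e-mass}, each of them has $\mu^*\le\sqrt\eps\,\mu(C_0)/W$. For each $j$, the sum of $\mu(C_0)/W$ over the roots that are $j$-cells is at most $\mu(B)$. So the discarded mass is at most $d\sqrt\eps\,\mu(B)$.

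Every other family has $z^n\ge(1-\sqrt\eps)^dx^n$ and $1-z\le q+\eps\le(1+2\eps)q$. By \eqref{e-mass} and \eqref{e-number},
$$D^*\ge\left(\frac14-5\eps\right)\frac{(1-\sqrt\eps)^d(1-\eps)^d}{1+2\eps}\,\mu^* .$$
Summing over these families gives \eqref{e-small}.

Now let $R\subseteq Q$ be a rational polytope with $\bzero$ in its interior. The cones over the faces of $R$ form the normal fan of its polar. We use the standard fact that the normal fan of any full-dimensional rational polytope is refined by the normal fan of a smooth polytope. This is projective resolution of toric singularities; see \cite[Theorem 11.1.9]{CLS}. It gives a smooth polytope $P$, each basis of which lies in the cone over a facet of $R$.

Give each row $a$ of $P$ the weight $w(a)$ for which $a/w(a)$ is on the boundary of $\lambda R$. Then the simplices $S_B$ tile $\lambda R$, so
$$\sum_B\mu(B)=d!\,\Vol(\lambda R),$$
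and all rows of $P'$ lie in $\lambda Q$. Since $P$ does not depend on $\lambda$, the weights tend to $0$ as $\lambda\to\infty$. By \eqref{e-small}, the limit inferior in Theorem \ref{t-body} is at least $\Vol(R)/(4\Vol(Q))$. The theorem follows because $\Vol(R)$ can be taken arbitrarily close to $\Vol(Q)$.

\bigskip

Lemma \ref{l-amplify} gives the same factor of $4$ for all integer dilates of any body for which a smooth polyhedron attains \eqref{e-vol}. For example, starting from a cube shows that for $d\ge2$ and integer rows of $\ell_1$-norm at most $K$, the maximum number of vertices lies between $(2K)^d/4$ and $(2K)^d$. The obstruction $1/(3\zeta(3))$ comes from $d=3$, and we leave open the best constant when $d$ and $K$ both tend to infinity.

\end{document}
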